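# Size-Transferability of Graph Transformers via Attention Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Transformers (GTs) are costly to train on large graphs, so one would like to fit them on small graphs and reuse the weights. Porras-Valenzuela et al. (2026) justified this for graphs sampled from a manifold: when the positional encodings (PEs) converge, the GT converges to a Manifold Transformer (MT). We give a short, elementary proof of their theorem. On a partition of the manifold into cells of equal mass, the GT is exactly an MT applied to a step function. The two attention distributions are then compared by a single inequality for their overlap, with no estimate on the size of either softmax denominator and no differentiation. The proof gives the original bound with every exponential factor replaced by 1. A separate short argument recovers the original rates of convergence without optimal transport.

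## 1 Introduction

A Graph Transformer describes each node by a positional encoding and lets every node attend to every other. Its cost is quadratic in the number of nodes. This makes *size-transferability* valuable: the same weights should produce nearly the same outputs on a small graph and on a large one drawn from the same model.

Porras-Valenzuela et al. (2026, Theorem 1) reduce this property to the corresponding property of the PEs. They bound the distance between a GT and its manifold limit by a multiple of the PE error plus a multiple of a sampling radius. Their proof introduces an intermediate transformer and compares quotients twice, each time clearing denominators and estimating them. It takes three auxiliary lemmas and more than fifty further numbered lines.

Both comparisons can be avoided. Let $w,\tilde w$ be positive weights on one probability space, and let $p,\tilde p$ be their normalizations to integral 1. Neither normalizer exceeds $\int\max(w,\tilde w)$, so

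$$
\int\min(p,\tilde p)\;\ge\;\frac{\int\min(w,\tilde w)}{\int\max(w,\tilde w)}. \tag{1}
$$

If $\log w$ and $\log\tilde w$ differ by at most $\eta$, the right side is at least $e^{-\eta}$. The two distributions therefore share all but $\eta$ of their mass. Our main contribution rests on this observation:

- **[C1]** We prove the convergence of GTs to MTs from (1) and the triangle inequality (Theorem 1). The hypotheses are unchanged, and the constants become polynomial in the norms of the weight matrices. The same estimate gives transferability between two graphs in the supremum norm (Corollary 2).

To express the sampling radius in terms of the number of nodes, the original theorem quotes an optimal matching theorem, and so does Theorem 1. The rate of convergence of the GT does not depend on that result:

- **[C2]** Hoeffding's inequality gives the original rates, with a constant independent of the manifold (Theorem 3).

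## 2 Related Work

The theorem we reprove, its setting and its partition come from Porras-Valenzuela et al. (2026), and we know of no other written proof of it. The closest argument is the Lipschitz estimate of Edelman et al. (2022) for attention on two sequences of equal length. We use their splitting into a value error and a weight error. They control the weight error through the Jacobian of softmax, which we replace by (1). Inputs of different sizes have been compared through the Wasserstein regularity of attention (Vuckovic et al., 2021; Geshkovski et al., 2023; Castin et al., 2024; Gibson and Reisinger, 2026). Representing a graph signal as a step function is standard in transferability theory (Ruiz et al., 2020; Levin et al., 2025). The ingredients are thus familiar, and what we add is the short derivation. Appendix A gives a fuller comparison.

## 3 Graph Transformers with Positional Encodings

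**Preliminary notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^q$. A positional encoder assigns vectors $\mathbf X=[\mathbf x_1,\dots,\mathbf x_N]\in\mathbb R^{q\times N}$ to the nodes of a graph $\mathbf G$. The query, key and value matrices are $\mathcal T=\{\mathbf Q,\mathbf K,\mathbf V\}\subset\mathbb R^{q\times q}$.

**Definition 1** (Graph Transformer). The output at node $i$ is

$$
\boldsymbol\Phi_{\mathbf G}(\mathcal T,\mathbf X)_i=\frac{\sum_{j=1}^N e^{\langle \mathbf Q\mathbf x_i,\mathbf K\mathbf x_j\rangle}\,\mathbf V\mathbf x_j}{\sum_{j=1}^N e^{\langle \mathbf Q\mathbf x_i,\mathbf K\mathbf x_j\rangle}}.
$$

The edges enter only through $\mathbf X$, so we need not specify how the graph or the encoder is built.

## 4 Transferability Analysis of GTs via Attention Overlap

### 4.1 Sampled graphs and equal-mass partitions

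Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge2$, with geodesic distance $d_{\mathcal M}$. Let $\mu$ be a probability measure on $\mathcal M$ whose density is bounded above and away from zero. The nodes $x_1,\dots,x_N$ of $\mathbf G$ are independent samples from $\mu$.

An *equal-mass partition of radius $r$* is a measurable partition $V_1,\dots,V_N$ of $\mathcal M$ such that

$$
\mu(V_j)=\frac1N,\qquad d_{\mathcal M}(x_j,y)\le r\quad\text{for almost every }y\in V_j. \tag{2}
$$

The original theorem uses the partition induced by the $\infty$-optimal transport map from $\mu$ to the sample, which we call the *optimal partition*. With high probability, its radius is at most a constant times

$$
\kappa_d(N)=\begin{cases}(\log N)^{3/4}/N^{1/2},& d=2,\\ (\log N/N)^{1/d},& d\ge3.\end{cases}
$$

The precise statement is Proposition 4 in Appendix B.

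### 4.2 Transferable encodings over manifolds

Let $f:\mathcal M\to\mathbb R^q$ be the manifold PE. The graph PE is *transferable with error $\Delta$* if

$$
\|\mathbf x_j-f(x_j)\|\le\Delta\qquad\text{for all }j=1,\dots,N. \tag{3}
$$

In the notation of Porras-Valenzuela et al. (2026), $f=\boldsymbol\Psi_{\mathcal M}(\mathcal H,\mathcal L,g)$, $\mathbf X=\boldsymbol\Psi_{\mathbf G}(\mathcal H,\mathbf L_N,\mathbf S_Ng)$ and $\Delta=\Delta_{\boldsymbol\Psi(\mathbf G)}$.

### 4.3 Transferable Graph Transformers

**Definition 2** (Manifold Transformer). The output at $x\in\mathcal M$ is

$$
\boldsymbol\Phi_{\mathcal M}(\mathcal T,f)(x)=\frac{\int e^{\langle \mathbf Qf(x),\mathbf Kf(y)\rangle}\,\mathbf Vf(y)\,d\mu(y)}{\int e^{\langle \mathbf Qf(x),\mathbf Kf(y)\rangle}\,d\mu(y)}.
$$

We keep the two assumptions of the original theorem.

**Assumption 1** (Bounded weights). For positive constants $C_Q,C_K,C_V$, we have $\|\mathbf Q\|\le C_Q$, $\|\mathbf K\|\le C_K$ and $\|\mathbf V\|\le C_V$. Put $B=C_QC_K$ and $C_{\mathcal T}=BC_V$.

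**Assumption 2** (Normalized encodings). All vectors $\mathbf x_j$ and $f(x)$ lie in $\mathbb B$, and $\|f(x)-f(y)\|\le d_{\mathcal M}(x,y)$ for all $x,y\in\mathcal M$.

**Theorem 1** (Point-wise convergence of GT to MT). *Suppose that (3) and Assumptions 1 and 2 hold, and let $r$ be the radius of an equal-mass partition. Then, at every node $i$,*

$$
\|\boldsymbol\Phi_{\mathbf G}(\mathcal T,\mathbf X)_i-\boldsymbol\Phi_{\mathcal M}(\mathcal T,f)(x_i)\|\le\big[C_V+4C_{\mathcal T}\big]\Delta+\big[C_V+2C_{\mathcal T}\big]r. \tag{4}
$$

*For the optimal partition and any $\beta>1$, we have $r\le A\kappa_d(N)$ with probability at least $1-CN^{-\beta}$, where $A$ and $C$ are the constants of Proposition 4.*

The proof is in Appendices C.1 and C.2. Since $e^B\ge1$, the right side of (4) is at most

$$
\big[C_V+4e^{2B}C_{\mathcal T}\big]\Delta+\big[e^BC_V+2e^{2B}C_{\mathcal T}\big]r, \tag{5}
$$

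which is the bound in Theorem 1 of Porras-Valenzuela et al. (2026). The implication from (3) to (4) is deterministic. If (3) holds with probability at least $1-\delta$, then so does (4), at all nodes simultaneously.

To compare graphs of different sizes, let $\mathbf I_N$ send a graph signal to the step function that takes the value of node $j$ on $V_j$.

**Corollary 2** (Uniform transferability of GTs). *Let $\mathbf G_1,\mathbf G_2$ satisfy the hypotheses of Theorem 1 with the same $f$ and $\mathcal T$, and with sizes $N_k$, encodings $\mathbf X_k$, errors $\Delta_k$ and radii $r_k$. For almost every $x\in\mathcal M$,*

$$
\|\mathbf I_{N_1}\boldsymbol\Phi_{\mathbf G_1}(\mathcal T,\mathbf X_1)(x)-\mathbf I_{N_2}\boldsymbol\Phi_{\mathbf G_2}(\mathcal T,\mathbf X_2)(x)\|\le\big[C_V+4C_{\mathcal T}\big](\Delta_1+\Delta_2+r_1+r_2).
$$

The proof is in Appendix C.3. Integrating over $x$ gives Corollary 2 of the original paper, again with smaller constants.

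**Remark 1.** Replace the exponential in Definitions 1 and 2 by a kernel $\gamma\ge0$ that is $L_\gamma$-Lipschitz in each argument on $\mathbb B\times\mathbb B$. Suppose both denominators at node $i$ are positive, and call the manifold one $D_i$. The same proof bounds the left side of (4) by $C_V(\Delta+r)+2C_VL_\gamma(2\Delta+r)/D_i$ (Appendix C.4).

## 5 Convergence without Optimal Transport

A partition approximates the whole measure $\mu$, while each node needs only one average. Estimating that average directly gives a faster rate.

**Theorem 3** (Dimension-free convergence of GT to MT). *Fix $\mathcal T$ and $f$ before sampling, and suppose that Assumptions 1 and 2 hold. Let $N\ge3$ and $0<\delta<1$. On an event of probability at least $1-\delta$, condition (3) implies that, at every node $i$,*

$$
\|\boldsymbol\Phi_{\mathbf G}(\mathcal T,\mathbf X)_i-\boldsymbol\Phi_{\mathcal M}(\mathcal T,f)(x_i)\|\le\big[C_V+4C_{\mathcal T}\big]\Delta+5e^{2B}C_V\sqrt{\frac{\log(2N/\delta)}{N}}. \tag{6}
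$$

*For $\delta=N^{-\beta}$, the right side is at most (5) with $r$ replaced by $5\sqrt{2+\beta}\,\kappa_d(N)$.*

The proof is in Appendix C.5. It uses neither the geometry of $\mathcal M$ nor the Lipschitz continuity of $f$. Thus the bound in terms of $r$ and the bound in terms of $N$ are both proved without the matching theorem. That theorem is needed only for the assertion about $r$ itself.

## 6 Conclusions

A GT inherits transferability from its PEs for two reasons. Equal-mass cells make it an exact instance of the MT, and uniformly close attention scores give distributions that overlap almost entirely. Together these facts prove the convergence theorem and show that its exponential constants are unnecessary.

## 7 Limitations

Like the original theorem, our results concern one dense attention layer and take the convergence of the PEs as a hypothesis. We do not reprove the matching theorem, and we do not claim that the constants in (4) are optimal. Theorem 3 retains an exponential constant and needs weights chosen independently of the sample. Theorem 1 has neither restriction.

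## Appendix A Related Work

**Stability of softmax.** For finite vectors, the conclusion of (9) below is the inequality $\|\operatorname{softmax}(s)-\operatorname{softmax}(t)\|_1\le2\|s-t\|_\infty$ used by Edelman et al. (2022). Integrating the Jacobian along a segment gives the constant 1 (for example, Lee, 2026, Theorem A.1). Cohen and Fausti (2023) obtain a sharp nonlinear bound by optimizing over balls in the Hilbert projective metric. Either method could stand in for (9), at the cost of a differentiation argument or an extremal problem.

**Attention on measures.** Vuckovic et al. (2021), Geshkovski et al. (2023) and Castin et al. (2024) give Lipschitz bounds in $W_1$ or $W_2$ with exponential constants. The last paper shows that exponential growth is unavoidable in $W_2$. Such worst-case bounds lose the uniform control in (2) and do not yield (4). Gibson and Reisinger (2026) study $W_p$ for $1\le p\le\infty$ through the Lions derivative, and already associate the exponential behavior with finite $p$.

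**Overlap of distributions.** The identity $\int|p-\tilde p|=2-2\int\min(p,\tilde p)$ is Scheffé's (see Tsybakov, 2009). The ratio in (1) is the weighted Jaccard similarity, and for finite vectors (1) is implicit in consistent weighted sampling (Ioffe, 2010). Related total variation bounds for normalized weights are standard in Bayesian stability theory (Sprungk, 2020).

**Sampling rates.** Rates of order $N^{-1/2}$ for attention on independent tokens are known (Bohbot et al., 2026; Levin and Chandrasekaran, 2026). Theorem 3 is an elementary version for bounded tokens that includes the PE error. It treats attention as a self-normalized importance sampling estimator (see Agapiou et al., 2017) and uses the usual centering for such estimators.

## Appendix B Preliminaries

We state the two published results that we use. Neither enters the proof of (4).

**Proposition 4** (García Trillos et al., 2020, Theorem 2). *In the setting of Section 4.1, let $N\ge2$ and $\beta>1$. With probability at least $1-CN^{-\beta}$, there is a map $T:\mathcal M\to\{x_1,\dots,x_N\}$ that pushes $\mu$ forward to the empirical measure and satisfies $\sup_y d_{\mathcal M}(y,T(y))\le A\kappa_d(N)$. The constants $A$ and $C$ depend only on $\mathcal M$, the density bounds and $\beta$.*

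The sample points are almost surely distinct, so the cells $V_j=T^{-1}(\{x_j\})$ of any transport map have mass $1/N$. The optimal partition minimizes the radius over such maps. On the event above, its radius is therefore at most $A\kappa_d(N)$. The original paper takes its radius bound from the same source.

**Proposition 5** (Hoeffding's inequality for vectors; Pinelis, 1994, Theorem 3.5). *If $\xi_1,\dots,\xi_n\in\mathbb R^q$ are independent and centered, with $\|\xi_j\|\le c$, then $\mathbb P(\|\sum_j\xi_j\|\ge t)\le2\exp(-t^2/(2nc^2))$ for all $t>0$.*

## Appendix C Proofs of Graph Transformer Transferability

### C.1 The comparison lemma

For a probability measure $\nu$, a vector $u\in\mathbb B$ and a measurable function $h$ with values in $\mathbb B$, write

$$
\operatorname{Att}_\nu(u,h)=\frac{\int e^{\langle\mathbf Qu,\mathbf Kh\rangle}\,\mathbf Vh\,d\nu}{\int e^{\langle\mathbf Qu,\mathbf Kh\rangle}\,d\nu}.
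$$

**Lemma 6.** *Let $(u,h)$ and $(\tilde u,\tilde h)$ be two such pairs, with $\|u-\tilde u\|\le a$ and $\|h-\tilde h\|\le b$ almost everywhere. Under Assumption 1,*

$$
\|\operatorname{Att}_\nu(u,h)-\operatorname{Att}_\nu(\tilde u,\tilde h)\|\le C_Vb+2C_{\mathcal T}(a+b). \tag{7}
$$

*Proof.* All integrals are against $\nu$. Put $w=e^{\langle\mathbf Qu,\mathbf Kh\rangle}$ and $p=w/\int w$, and define $\tilde w,\tilde p$ likewise. Almost everywhere,

$$
|\log w-\log\tilde w|=\big|\langle\mathbf Q(u-\tilde u),\mathbf Kh\rangle+\langle\mathbf Q\tilde u,\mathbf K(h-\tilde h)\rangle\big|\le B(a+b)=:\eta. \tag{8}
$$

Consequently,

$$
\int|p-\tilde p|=2-2\int\min(p,\tilde p)\le2-2\,\frac{\int\min(w,\tilde w)}{\int\max(w,\tilde w)}\le2-2e^{-\eta}\le2\eta. \tag{9}
$$

The equality in (9) comes from $|s-t|=s+t-2\min(s,t)$. The first inequality holds because $\int w$ and $\int\tilde w$ are both at most $\int\max(w,\tilde w)$. The second holds because (8) says that $\min(w,\tilde w)\ge e^{-\eta}\max(w,\tilde w)$.

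Since $\int p=1$ and $\|\tilde h\|\le1$, the left side of (7) is

$$
\Big\|\int p\,\mathbf V(h-\tilde h)+\int(p-\tilde p)\,\mathbf V\tilde h\Big\|\le C_Vb+2C_V\eta=C_Vb+2C_{\mathcal T}(a+b).\qquad\square
$$

### C.2 Proof of Theorem 1

*Proof.* Let $h$ be the step function equal to $\mathbf x_j$ on $V_j$. The cells all have mass $1/N$, and this factor cancels between numerator and denominator. Hence

$$
\boldsymbol\Phi_{\mathbf G}(\mathcal T,\mathbf X)_i=\operatorname{Att}_\mu(\mathbf x_i,h),\qquad\boldsymbol\Phi_{\mathcal M}(\mathcal T,f)(x)=\operatorname{Att}_\mu(f(x),f). \tag{10}
$$

By (3), the queries satisfy $\|\mathbf x_i-f(x_i)\|\le\Delta$. By (2), (3) and Assumption 2, almost every $y\in V_j$ satisfies

$$
\|h(y)-f(y)\|\le\|\mathbf x_j-f(x_j)\|+\|f(x_j)-f(y)\|\le\Delta+r. \tag{11}
$$

Lemma 6 with $a=\Delta$ and $b=\Delta+r$ gives the bound $C_V(\Delta+r)+2C_{\mathcal T}(2\Delta+r)$, which is (4). The assertion about the optimal radius is Proposition 4. $\square$

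### C.3 Proof of Corollary 2

*Proof.* For either graph, (10) gives $\mathbf I_N\boldsymbol\Phi_{\mathbf G}(\mathcal T,\mathbf X)(x)=\operatorname{Att}_\mu(h(x),h)$. By (11), Lemma 6 applies with $a=b=\Delta+r$ for almost every $x$. The interpolated output is therefore within $[C_V+4C_{\mathcal T}](\Delta+r)$ of $\boldsymbol\Phi_{\mathcal M}(\mathcal T,f)(x)$. Add the bounds for the two graphs. $\square$

### C.4 Proof of Remark 1

*Proof.* With $h$ as above, take $w=\gamma(\mathbf x_i,h)$ and $\tilde w=\gamma(f(x_i),f)$. By (3) and (11), $|w-\tilde w|\le L_\gamma(2\Delta+r)$ almost everywhere. The first inequality in (9) holds for any nonnegative weights with positive integrals, and gives

$$
\int|p-\tilde p|\le\frac{2\int|w-\tilde w|}{\int\max(w,\tilde w)}\le\frac{2L_\gamma(2\Delta+r)}{D_i}.
$$

Use this in place of $2\eta$ in the last display of the proof of Lemma 6, with $b=\Delta+r$. $\square$

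### C.5 Proof of Theorem 3

*Proof.* Fix $i$ and put

$$
m=\boldsymbol\Phi_{\mathcal M}(\mathcal T,f)(x_i),\qquad w_j=e^{\langle\mathbf Qf(x_i),\mathbf Kf(x_j)\rangle},\qquad\xi_j=w_j\big(\mathbf Vf(x_j)-m\big).
$$

When (3) holds, apply Lemma 6 with $\nu$ uniform on $\{1,\dots,N\}$, queries $\mathbf x_i$ and $f(x_i)$, functions $j\mapsto\mathbf x_j$ and $j\mapsto f(x_j)$, and $a=b=\Delta$. Together with the triangle inequality, this gives

$$
\|\boldsymbol\Phi_{\mathbf G}(\mathcal T,\mathbf X)_i-m\|\le\big[C_V+4C_{\mathcal T}\big]\Delta+\frac{\|\sum_j\xi_j\|}{\sum_jw_j}. \tag{12}
$$

We have $e^{-B}\le w_j\le e^B$ and $\|m\|\le C_V$, so $\|\xi_j\|\le c:=2e^BC_V$. Conditionally on $x_i$, the vectors $\xi_j$ with $j\ne i$ are independent, and they are centered by Definition 2.

Let $\ell=\log(2N/\delta)\ge1$. By Proposition 5, $\|\sum_{j\ne i}\xi_j\|\le c\sqrt{2N\ell}$ except with probability $\delta/N$. Adding the term $j=i$, we obtain

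$$
\frac{\|\sum_j\xi_j\|}{\sum_jw_j}\le\frac{c\,(1+\sqrt{2N\ell})}{Ne^{-B}}\le2(1+\sqrt2)\,e^{2B}C_V\sqrt{\frac\ell N}\le5e^{2B}C_V\sqrt{\frac\ell N}.
$$

Substituting into (12) and taking a union bound over $i$ proves (6).

For $\delta=N^{-\beta}$ and $N\ge3$, we have $\ell\le(2+\beta)\log N$ and $\sqrt{\log N/N}\le\kappa_d(N)$. Multiplying $1\le e^{-B}+B$ by $e^{2B}C_V$ gives $e^{2B}C_V\le e^BC_V+e^{2B}C_{\mathcal T}$. These three inequalities give the comparison with (5). $\square$
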